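\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newcommand{\sP}{\mathscr{P}}
\newcommand{\rn}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}

\title{The Tradeoff Between Data and Computation\\ in Fitting Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grouped samples make a finite mixture identifiable without assumptions on its
components. On a finite sample space, polynomially many groups suffice to find a
mixture that matches the law of the data. We prove that finding one is NP-hard.
This holds when the model is correctly specified, when the groups are large
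enough to determine the mixture, and when the fitted mixture may have any number
of components. It also holds for mixtures of identity covariance Gaussians with
means in the unit ball, whose densities are known to be learnable in polynomial
time. We then determine how additional data lower the cost. Under the exponential
time hypothesis, fitting $m$ components to accuracy $1/m$ from $m^{\Theta(t)}$
observations takes time $\exp(m^{\Theta(1/t)})$. With unlimited data, and groups
of at least logarithmic size, the time required lies between
$m^{\Omega(\log m/\log\log m)}$ and $m^{O(\log m)}$. The lower bounds rest only
on worst case complexity assumptions. The upper bounds come from a new spectral
algorithm.
\end{abstract}

\section{Introduction}
A finite mixture $\sP=\sum_{i=1}^m w_i\delta_{\theta_i}$ describes a population
made of $m$ subpopulations with distributions $\theta_1,\ldots,\theta_m$. In the
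grouped sample setting each observation consists of $n$ independent draws from one
randomly chosen component. Vandermeulen and Scott \cite{vs} proved that the law of
a group of size $2m-1$ distinguishes $\sP$ from all other mixtures with at most
$m$ components. With groups of size $2m$ it distinguishes $\sP$ from all other
finite mixtures, a property they call determinedness. Neither result places any
condition on the components.

One would like an efficient procedure of the same generality. The algorithms of
\cite{vs} manipulate tensors of order about $2m$, so their cost is exponential in
$m$. For accurate recovery of the components an exponential cost is unavoidable,
since different mixtures can have exponentially close laws \cite{rss}. That
obstruction disappears if we only ask for \emph{some} mixture whose law is close
to the law of the data. This task, which we call fitting and which is also known
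as proper learning, needs only polynomially many groups. It is what one hopes to
accomplish by running the EM algorithm or by matching moments. Can it be done in
polynomial time?

In this paper we show that it cannot, unless $\mathrm{NP}=\mathrm{RP}$, and we
find the rate at which more data reduce the running time. The proof plays the two
halves of the theory in \cite{vs} against each other. A sum of squares argument,
of the kind used to prove determinedness, shows that fourth moments can force the
components of every fitted mixture to encode colorings of a graph. A failure of
identifiability shows that the moments of any fixed higher order can reveal
nothing about these colorings. Data from the mixture can then be simulated without
knowing a coloring, and any fit to the data produces one.

Sections \ref{sec:prev} and \ref{sec:setup} review earlier work and state the
problem, and Section \ref{sec:main} contains the results. The encoding of
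colorings is developed in Section \ref{sec:hidden} and used in Section
\ref{sec:proofs} to prove the lower bounds. Section \ref{sec:gauss} carries them
over to Gaussian mixtures. The algorithm is in Section \ref{sec:alg}, and Section
\ref{sec:disc} describes what remains open.

\section{Previous Work}\label{sec:prev}
The identifiability bounds of \cite{vs} were refined in \cite{vsa}. Mixtures with
well conditioned, linearly independent components can be recovered efficiently
from groups of size three \cite{aghkt}. For arbitrary components, the algorithms
of \cite{rss,lrss,fl} use groups of size $2m-1$ and a number of groups that is
exponential in $m$.

Mixtures of spherical Gaussians can be fitted in polynomial time when $m$ is fixed
\cite{fos,soaj,hc}. For growing $m$, Diakonikolas and Kane \cite{dk20} obtained
time $\poly(d)(m/\varepsilon)^{O(\log^2m)}$ in dimension $d$ by constructing a
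small list of candidate means. They later showed that the density can be learned
in time $\poly(m,d,1/\varepsilon)$ when the means lie in a ball of radius
$O(\sqrt{\log m})$ \cite[Theorem 1.2]{dk24}. That estimate is not itself a
mixture, and our results show that this cannot be repaired.

Maximum likelihood is NP-hard for topic models \cite{agm} and for spherical
Gaussian mixtures \cite{td}, but these results concern arbitrary data sets and not
samples from the model. For groups of size two, recognizing the law of a mixture
amounts to recognizing a completely positive matrix, which is NP-hard \cite{dg}.
This says nothing about larger groups, whose higher moments may expose the
components. The statistical query and cryptographic lower bounds of
\cite{dks,brst} do concern correctly specified Gaussian mixtures, but rely on
components that are far from spherical. The use of NP-hardness against proper
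learning goes back to \cite{pv}. Tradeoffs between sample size and time are usually
derived from average case conjectures, as in \cite{br}. They were derived from
NP-hardness in \cite{bkst}, for concept classes constructed for that purpose.

We borrow several ideas. Section \ref{sec:hidden} is a simple instance of the
randomized tableaux of Kilian \cite{kilian} and the private circuits of Ishai,
Sahai and Wagner \cite{isw}. Locally simulatable witnesses were used to prove
hardness of a marginal consistency problem in \cite{bg}. Representing weak noisy
observations by rare exact ones is due to Duc, Dziembowski and Faust \cite{ddf}.
Our algorithm follows \cite{dk20} in first listing candidate components. It builds
the list differently, by random contractions like those used in tensor
decomposition \cite{mss}, and chooses weights by a truncated form of the greedy
method of \cite{lb}.

\section{Problem Setup}\label{sec:setup}
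Let the sample space have $d$ points, and let $\Theta\subset\rn^d$ be the simplex
of probability measures on it. For $\theta\in\Theta$ write
$P_\theta=\theta^{\times n}$. A mixture $\sP=\sum_i w_i\delta_{\theta_i}$ produces
observations, each of them a group of size $n$, with law
\[
V(\sP)=\sum_i w_iP_{\theta_i}.
\]
We write $\TV$ for total variation distance, $|\cdot|$ for the Euclidean norm of a
vector or tensor, and $\log$ for the logarithm to base two. Throughout,
$0<\varepsilon\le 1/2$.

\begin{defin}
A \emph{fitting algorithm} with parameters $(m,d,n,\varepsilon)$ receives
independent observations from $V(\sP)$, where $\sP$ is any mixture with at most
$m$ components. With probability at least $2/3$ it returns a mixture $\sP'$, with
any number of components, such that $\TV(V(\sP),V(\sP'))\le\varepsilon$.
\end{defin}

\begin{defin}
A \emph{goodness of fit test} with these parameters receives independent
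observations from a law $Q$. It accepts with probability at least $2/3$ if
$Q=V(\sP)$ for a mixture with at most $m$ components. It rejects with probability
at least $2/3$ if $\TV(Q,V(\sP'))>\varepsilon$ for every mixture $\sP'$.
\end{defin}

With unlimited time, $O(md\varepsilon^{-2}\log(mnd/\varepsilon))$ observations
suffice for fitting, by minimum distance selection from a net \cite{dl}.

Algorithms are randomized Turing machines. Drawing an observation costs at least
one step, and real observations are read digit by digit. We describe our own
procedures in real arithmetic, since finite precision costs them only polynomial
overhead. The randomized exponential time hypothesis (ETH) asserts that 3-SAT has
no bounded error algorithm whose time is subexponential in the number of
variables. By the sparsification lemma \cite{ipz} and the standard reduction, it
implies that no such algorithm decides 3-colorability of graphs with $v$ edges in
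time $2^{o(v)}$.

\section{Main Results}\label{sec:main}
In Theorems \ref{thm:np} and \ref{thm:eth} the parameters $d,n,\varepsilon$ are
efficiently computable functions of $m$. The group size is any such function with
$4\le n\le\poly(m)$. In particular one may take $n=2m$, in which case every
mixture with at most $m$ components is determined.

\begin{thm}\label{thm:np}
Fix $\alpha>0$, and let $d=m$ and $\varepsilon=m^{-\alpha}$. If a fitting
algorithm runs in time $\poly(m)$, then $\mathrm{NP}=\mathrm{RP}$. If a goodness
of fit test runs in time $\poly(m)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}

This is a consequence of the following unconditional reduction, which keeps
separate account of data and time.

\begin{thm}\label{thm:red}
There is an absolute integer constant $C$ with the following property. Let $v\ge2$
and $1\le t\le v$ be integers, and suppose that
\[
m\ge v^{Ct},\qquad d\ge v^C,\qquad \varepsilon\le v^{-C},\qquad n\ge4 .
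\]
Suppose a fitting algorithm or goodness of fit test runs in time $T$ and uses at
most $\varepsilon^{-t}$ observations. Then 3-colorability of graphs with $v$ edges
can be decided with bounded error in time $\poly(T,n,d,1/\varepsilon)$. A fitting
algorithm yields a coloring with probability at least $1/2$ whenever one exists.
If $n\le5t$, no bound on the number of observations is needed.
\end{thm}

\begin{thm}\label{thm:eth}
Assume ETH. The following hold for fitting algorithms and for goodness of fit
tests.
\begin{enumerate}
\item[(a)] Fix an integer $t\ge1$, and let $d=m$ and $\varepsilon=1/m$. No
procedure using at most $m^t$ observations runs in time $\exp(o(m^{1/(Ct)}))$.
If $n\le5t$, this is true for any number of observations.
\item[(b)] Let $d$ and $1/\varepsilon$ lie between $(\log m)^{3C}$ and $m$. For
any number of observations, no procedure runs in time
\[
m^{\log(1/\varepsilon)/(6C\log\log m)}
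\]
for all large $m$.
\end{enumerate}
\end{thm}

Part (b) shows that high accuracy is not needed for hardness. The cost is
superpolynomial in $m$ as soon as $\varepsilon=(\log m)^{-\omega(1)}$. The next
result shows that both parts have the right form.

\begin{thm}\label{thm:alg}
For every integer $1\le t\le n/2$ there is a fitting algorithm that uses
$\poly(m)(nd/\varepsilon)^{O(t)}$ observations, runs in time
$(nd/\varepsilon)^{O(tm^{2/t})}$, and returns $\poly(m,n,d,1/\varepsilon)$
components. The implied constants are absolute.
\end{thm}

To compare the bounds, take $d=1/\varepsilon=m$ and $n=2m$. With $m^{\Theta(t)}$
observations the time needed is $\exp(m^{\Theta(1/t)})$. Thus every fixed
polynomial amount of data leaves a stretched exponential cost, and raising the
degree of the polynomial lowers that cost at the stated rate. Choosing
$t=\lceil\log m\rceil$ gives time $m^{O(\log m)}$, against the lower bound
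$m^{\Omega(\log m/\log\log m)}$. Group size trades against time in the same way:
for fixed $n\ge4$ and unlimited data, the cost is $\exp(m^{\Theta(1/n)})$.

Our last result concerns ordinary, ungrouped samples. In the \emph{Gaussian model}
we set $P_\theta=\mathcal N(\theta,I_d)$, and the true means lie in the ball
$\Theta$ of radius $R\ge1$ about the origin. The mixtures $\sP'$ in the two
definitions may have means anywhere in $\rn^d$.

\begin{thm}\label{thm:gauss}
Theorems \ref{thm:np}--\ref{thm:eth}, with the clauses about $n$ omitted, hold in
the Gaussian model with $R=1$. Theorem \ref{thm:alg} holds in the Gaussian model
for all $t\ge1$ and $R\ge1$, with $n$ replaced by $tR$ in the bounds.
\end{thm}

Together with \cite{dk24}, this separates density estimation from fitting for
identity covariance Gaussian mixtures, provided $\mathrm{NP}\ne\mathrm{RP}$. For
$d,R\le\poly(m)$ it also improves the exponent in \cite{dk20} from $O(\log^2m)$ to
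$O(\log m)$. Under ETH this exponent is optimal up to a factor of order
$\log\log m$.

\section{Hidden Colorings}\label{sec:hidden}
We encode the colorings of a graph as zeros of a quartic polynomial, in such a way
that a few coordinates of a random zero carry no information about the coloring.
Put $c_0=10^{-8}$.

\begin{lem}\label{lem:hidden}
Given a graph $H$ with $v$ edges and an integer $k\ge1$, one can construct in time
$\poly(v,k)$ a quartic polynomial $F\ge0$ on $\rn^N$, where $k\le N=O(vk^2)$, with
the following properties.
\begin{enumerate}
\item[(a)] The absolute values of the coefficients of $F$ sum to $O(N)$.
\item[(b)] From any $z$ with $F(z)<c_0$ one can efficiently compute a proper
3-coloring of $H$.
\item[(c)] There is an efficient randomized simulator that receives only $H$, $k$
and a set $I\subset[N]$ with $|I|\le k$, and returns a point of $\{-1,0,1\}^I$.
If $H$ is 3-colorable, there is a probability measure $\pi$ on
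$\{z\in\{-1,0,1\}^N:F(z)=0\}$ with at most $(3N)^k$ atoms such that, for every
such $I$, the output has the law of $z_I$ under $\pi$.
\end{enumerate}
\end{lem}

\subsection{A System of Local Constraints}
Delete isolated vertices and orient the edges arbitrarily. All variables take
values in the field $\mathbb F_3=\{-1,0,1\}$, and the indices $i,j$ range over
$0,\ldots,k$. Each vertex $u$ has variables $x_{u,j}$. Each edge $e=(u,u')$ has its
own variables $s_i$ and $a_{i,j}$, and its own variables $b_{i,j}$ for $j\ge1$. We
suppress $e$ in the notation. Fix the boundary values
\[
b_{i,0}=b_{i,k+1}=0,\qquad (a_{k+1,0},\ldots,a_{k+1,k})=(1,0,\ldots,0).
\]
The constraints belonging to $e$ are
\begin{align}
a_{0,j}&=x_{u,j}-x_{u',j},\label{eq:c1}\\
s_i\ne0\quad\text{and}\quad
b_{i,j+1}&=b_{i,j}+s_ia_{i,j}-a_{i+1,j}.\label{eq:c2}
\end{align}
Each constraint involves at most five variables.

Every solution gives a proper coloring $\chi(u)=\sum_jx_{u,j}$. To see this, let
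$A_i=\sum_ja_{i,j}$. Summing \eqref{eq:c2} over $j$ gives $A_{i+1}=s_iA_i$. Since
$A_{k+1}=1$, it follows that $\chi(u)-\chi(u')=A_0\ne0$.

Conversely, a proper coloring $\chi$ gives a random solution as follows. For each
vertex choose $(x_{u,j})_j$ uniformly with sum $\chi(u)$. For each edge define row
$0$ of $a$ by \eqref{eq:c1}, and choose the signs $s_0,\ldots,s_k\in\{\pm1\}$
uniformly with product $A_0=\chi(u)-\chi(u')$. For $1\le i\le k$, independently
choose the row $(a_{i,j})_j$ uniformly with sum $s_0\cdots s_{i-1}A_0$. Because
$A_0^2=1$, the relation $A_{i+1}=s_iA_i$ holds for every $i\le k$. We may
therefore define
\begin{equation}\label{eq:b}
b_{i,j}=\sum_{l<j}(s_ia_{i,l}-a_{i+1,l})=-\sum_{l\ge j}(s_ia_{i,l}-a_{i+1,l}).
\end{equation}
These values satisfy \eqref{eq:c2} and agree with the boundary values.

\subsection{The Polynomial and the Simulator}
\begin{proof}[Proof of Lemma \ref{lem:hidden}]
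Introduce a real coordinate $z_x$ for every variable $x$ of the system. Introduce
another, $z_{\Gamma,\omega}$, for every constraint $\Gamma$ and every assignment
$\omega$ of its variables that satisfies it. There are at most $3^5=243$ such
assignments per constraint, so $N=O(vk^2)$. Regarding $-1,0,1$ as real numbers,
put
\[
F(z)=\sum_\Gamma\Big[\sum_\omega(z_{\Gamma,\omega}^2-z_{\Gamma,\omega})^2
+\Big(\sum_\omega z_{\Gamma,\omega}-1\Big)^2
+\sum_{x\in\Gamma}\Big(z_x-\sum_\omega\omega_xz_{\Gamma,\omega}\Big)^2\Big].
\]
Part (a) is immediate. Every solution of the system gives a zero of $F$, by
letting $z_{\Gamma,\omega}$ indicate that the solution restricts to $\omega$.

Suppose $F(z)<c_0$. Then every $z_{\Gamma,\omega}$ is within $2\cdot10^{-4}$ of
$\{0,1\}$. By the second term, for each $\Gamma$ exactly one of them is near $1$.
If it belongs to $\omega$, the third term gives $|z_x-\omega_x|<0.05$ for all
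$x\in\Gamma$. Rounding the coordinates $z_x$ therefore solves the system, which
proves (b).

For (c), let $z$ come from the random solution associated with a coloring $\chi$.
We attach at most one column and at most one sign to each coordinate. Column $j$
is attached to $x_{u,j}$, to $a_{i,j}$, and to the coordinates of constraints with
index $j$. The sign $s_i$ of an edge is attached to that edge's variables $s_i$
and $b_{i,j}$, and to the coordinates of its constraints \eqref{eq:c2} with index
$i$.

Let $|I|\le k$. There are $k+1$ columns, so some column $j^*$ is attached to no
coordinate in $I$. For each $b_{i,j}$, one of the two sums in \eqref{eq:b} omits
column $j^*$. Hence $z_I$ is an explicit function, not depending on $\chi$, of
\begin{itemize}
\item the variables $x_{u,j}$ and $a_{i,j}$ with $j\ne j^*$ and $1\le i\le k$;
\item at most $k$ of the signs.
\end{itemize}
Conditionally on all the signs, the variables of the first kind are independent
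and uniform, because one entry has been omitted from each vector with a prescribed
sum. Any $k$ signs are independent and uniform, because each edge has $k+1$ of
them. The simulator draws these quantities uniformly and evaluates the function.

Finally, the marginals on all sets of $k$ coordinates form a vector of dimension
at most $(3N)^k$ lying in a fixed affine hyperplane. By Carath\'eodory's theorem,
a measure $\pi$ supported on at most $(3N)^k$ of the possible values of $z$ has
the same marginals.
\end{proof}

The measure $\pi$ only has to exist. The reduction never computes it.

\section{Proofs of Theorems}\label{sec:proofs}
We next turn each point $z$ into a mixture component. An observation should rarely
depend on many coordinates of $z$, yet should permit unbiased estimation of any
quartic in $z$.

\begin{lem}\label{lem:embed}
Let $0<\tau<1$, $d\ge3N+1$ and $n\ge4$. There is a map $z\mapsto\theta_z$ from
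$\{-1,0,1\}^N$ to $\Theta$ with the following properties.
\begin{enumerate}
\item[(a)] An observation from $P_{\theta_z}$ can be generated by first selecting
a random set $I\subset[N]$, without reference to $z$, and then consulting only
$z_I$. For every $k$ we have $\pr(|I|>k)\le\tau^{k+1}$.
\item[(b)] A fixed, possibly randomized, map turns an observation from any
$P_\theta$ into iid vectors $Y_1,\ldots,Y_4\in\rn^N$ with entries bounded by
$16N/\tau$. Their mean $\zeta(\theta)$ is efficiently computable, and
$\zeta(\theta_z)=z$.
\end{enumerate}
\end{lem}
\begin{proof}
Label $3N$ of the symbols by pairs $(j,a)\in[N]\times\{-1,0,1\}$, and label another
by $*$. With $\rho=\tau/n$, let
\[
\theta_z=(1-\rho)\delta_*+\frac\rho N\sum_{j=1}^N\delta_{(j,z_j)}.
\]
To generate a group, first decide which positions differ from $*$ and which index
$j$ each of them carries. Let $I$ be the set of these indices. Then
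$\pr(|I|>k)\le\binom n{k+1}\rho^{k+1}\le\tau^{k+1}$. Note also that $|I|\le n$.

For (b), take four disjoint blocks of length $\lfloor n/4\rfloor$ from the group,
and put
\[
q=1-(1-\rho)^{\lfloor n/4\rfloor}\ge1-e^{-\tau/8}\ge\tau/16 .
\]
If the first symbol in block $l$ that is labelled by a pair is $(j,a)$, let
$Y_l=(N/q)\,a\,e_j$, where $e_j$ is a standard basis vector. If there is no such
symbol, let $Y_l=0$. For any $\theta$ the mean is given by a geometric sum. For
$\theta_z$ it equals $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Let $H$ have $v$ edges. Apply Lemma \ref{lem:hidden} with $k=5t$ and Lemma
\ref{lem:embed} with $\tau=\varepsilon^{1/5}$. Define a statistic $S$ by replacing
each monomial $z_{j_1}\cdots z_{j_r}$ of $F$ with $Y_{1,j_1}\cdots Y_{r,j_r}$. For
every $\theta$,
\begin{equation}\label{eq:S}
\E_{P_\theta}S=F(\zeta(\theta))\ge0,\qquad |S|\le K=O(N^5/\tau^4).
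\end{equation}
Since $t\le v$ we have $N=O(v^3)$, and $K\varepsilon=O(N^5\varepsilon^{1/5})$. A
large enough absolute constant $C$ therefore ensures
\[
d\ge3N+1,\qquad m\ge(3N)^k,\qquad \tau\le1/100,\qquad 2K\varepsilon\le c_0/10 .
\]

\emph{Simulating the data.} Run the generator of Lemma \ref{lem:embed}(a). If
$|I|\le k$, supply $z_I$ from the simulator of Lemma \ref{lem:hidden}(c), and
otherwise supply zeros. Call the resulting law $Q$. It can be sampled efficiently
for every graph $H$.

If $H$ is 3-colorable, let $\sP$ be the law of $\theta_z$ for $z\sim\pi$. This
mixture has at most $m$ components, and $\E_{V(\sP)}S=0$. The generators of $Q$
and $V(\sP)$ can be coupled to agree whenever $|I|\le k$, so
\begin{equation}\label{eq:close}
\TV(Q,V(\sP))\le\tau^{k+1}=\tau\varepsilon^t .
\end{equation}
Thus $\varepsilon^{-t}$ independent draws from $Q$ are within total variation
distance $1/100$ of the same number of draws from $V(\sP)$. If $n\le5t$, then
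$Q=V(\sP)$ and the number of draws is irrelevant. Below we run the given procedure
on draws from $Q$, stopping it if it exceeds its bounds on time or data.

\emph{Fitting.} Suppose $H$ is 3-colorable. With probability at least $2/3-1/100$
the algorithm returns $\sP'$ with $\TV(V(\sP),V(\sP'))\le\varepsilon$. By
\eqref{eq:S},
\[
\int F(\zeta(\theta))\,d\sP'(\theta)=\E_{V(\sP')}S\le2K\varepsilon\le c_0/10 .
\]
Draw $\theta$ from $\sP'$. By Markov's inequality $F(\zeta(\theta))<c_0$ with
probability at least $9/10$, and Lemma \ref{lem:hidden}(b) then gives a coloring.
The overall success probability exceeds $1/2$. We answer yes only after checking
the coloring, so no error is possible on other graphs.

\emph{Testing.} Using $O(K^2)=O(\varepsilon^{-2})$ further draws, estimate $\E_QS$
to within $c_0/10$ with probability $0.99$. Answer no if the estimate exceeds
$c_0/4$. Otherwise answer yes exactly when the test accepts.

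If $H$ is 3-colorable, then $|\E_QS|\le2K\varepsilon\le c_0/10$ by
\eqref{eq:close}, and the answer is yes with probability at least $2/3-2/100$. If
it is not, then $F\ge c_0$ everywhere, so $\E_{V(\sP')}S\ge c_0$ for every $\sP'$.
When $\E_QS>c_0/2$, the estimate leads us to answer no with probability at least
$0.99$. When $\E_QS\le c_0/2$, we have $\TV(Q,V(\sP'))\ge c_0/(4K)>\varepsilon$
for every $\sP'$, and the test rejects with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Suppose the time is at most $m^a$, with $a\ge1$. Fix an integer $t\ge a/\alpha$.
Given a graph with $v\ge\max(t,2)$ edges, take $m=v^{Ct}$. Then $d\ge v^C$ and
$\varepsilon\le v^{-C}$, and the number of observations is at most
$m^a\le\varepsilon^{-t}$. Theorem \ref{thm:red} decides 3-colorability in time
$\poly(v)$. The error is one sided in the case of fitting.
\end{proof}

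\begin{proof}[Proof of Theorem \ref{thm:eth}]
For (a), take $m=v^{Ct}$. The supposed running time is $2^{o(v)}$, so Theorem
\ref{thm:red} contradicts ETH.

For (b), pad the graph with disjoint edges so that $v=\ell^3$ for an integer
$\ell$. Take $m=2^\ell$ and $t=\lfloor\ell/(3C\log\ell)\rfloor$. Then
$m\ge v^{Ct}$, and $d$ and $1/\varepsilon$ are at least $\ell^{3C}=v^C$. For large
$\ell$ we have $t\ge\ell/(6C\log\ell)$. The supposed running time, and hence the
number of observations, is then at most
$\varepsilon^{-t}\le2^{\ell^2}=2^{o(v)}$. Again Theorem \ref{thm:red} contradicts
ETH.
\end{proof}

\section{Mixtures of Spherical Gaussians}\label{sec:gauss}
The preceding proofs use the model only through Lemma \ref{lem:embed}. That lemma
has a Gaussian counterpart because one Gaussian observation can be split into a
group of noisier ones.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:gauss}]
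We verify both parts of Lemma \ref{lem:embed}. Put $\sigma=\tau/N$ and
$\theta_z=\sigma z$, padded with zeros to dimension $d$. Then $|\theta_z|\le1$.

Let $g$ be a standard normal variable with density $\varphi$. For each
$a\in\{-1,0,1\}$,
\[
\varphi(x-\sigma a)=\varphi(|x|+\sigma)+r_a(x),\qquad r_a\ge0,\qquad
\int r_a=\rho:=\pr(|g|\le\sigma)\le\sigma .
\]
Place each $j\in[N]$ in $I$ independently with probability $\rho$. Draw coordinate
$j$ from the density $r_{z_j}/\rho$ if $j\in I$, and from
$\varphi(|x|+\sigma)/(1-\rho)$ otherwise. Both densities can be sampled by
rejection. The remaining coordinates are standard normal. This generates
$P_{\theta_z}$, and $\pr(|I|>k)\le(N\rho)^{k+1}\le\tau^{k+1}$, which is (a).

For (b), let $X\sim\mathcal N(\theta,I_d)$. Let $G_1,\ldots,G_4$ be independent
standard normal vectors with average $\bar G$. The vectors $X_l=X+2(G_l-\bar G)$
are jointly Gaussian and uncorrelated, so they are iid $\mathcal N(\theta,4I_d)$.
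Put $q=\pr(|g|\le\sigma/2)\ge\tau/(16N)$ and
$Y_{l,j}=\operatorname{sign}(X_{l,j})/q$ for $j\in[N]$. Then
\[
\zeta(\theta)_j=\operatorname{sign}(\theta_j)\,\pr(|g|\le|\theta_j|/2)/q ,
\]
and in particular $\zeta(\theta_z)=z$.
\end{proof}

\section{Algorithms}\label{sec:alg}
We prove Theorem \ref{thm:alg} and its Gaussian version together. In the grouped
model set $R=1$ and $\Lambda=nd/\varepsilon$. In the Gaussian model set $n=1$ and
$\Lambda=tRd/\varepsilon$. In both, $\Theta$ is convex and lies in the ball of
radius $R$, and $\TV(P_\theta,P_{\theta'})\le nd\,|\theta-\theta'|$. Let
\[
\lambda=(2m)^{1/t},\qquad w_*=\frac{\varepsilon^2}{100m},\qquad
r_*=\frac{\varepsilon^2}{100nd}.
\]
Call component $i$ \emph{heavy} if $w_i\ge w_*$. We first list points of $\Theta$
that come within $r_*$ of every heavy component, and then choose weights.

\subsection{Finding a Direction}
\begin{lem}\label{lem:contract}
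Let $\Pi$ be an orthogonal projection of rank at most $m$ on $(\rn^d)^{\otimes t}$.
Let $u$ be a unit vector with $|\Pi u^{\otimes t}|^2\ge1/2$. Let $U=\Pi G$, where
$G$ is a standard normal tensor. Choose one of the $t$ factors uniformly, and
obtain $y\in\rn^d$ by contracting the other factors of $U$ with independent
standard normal vectors. Then
\[
\pr\big(\langle y,u\rangle>|y|/(2\sqrt\lambda)\big)\ge e^{-10\lambda t}.
\]
\end{lem}
\begin{proof}
Let $g_1,\ldots,g_t$ be independent standard normal vectors, and put
$h_l=g_l+\sqrt{2\lambda}\,u$. For $0\le s\le t$ let
\[
Z_s=\E\langle U,h_1\otimes\cdots\otimes h_s\otimes g_{s+1}\otimes\cdots\otimes
g_t\rangle^2 .
\]
We have $Z_0=\operatorname{rank}\Pi\in[1,m]$. Jensen's inequality gives
$Z_t\ge(2\lambda)^t|\Pi u^{\otimes t}|^2\ge2^tm$. Hence $Z_s\ge2Z_{s-1}$ for some
$s$.

Let $y'$ be the contraction of $U$ with $h_1,\ldots,h_{s-1},g_{s+1},\ldots,g_t$
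that leaves factor $s$ free, and let $X=\langle y',u\rangle$. Then
$Z_{s-1}=\E|y'|^2$ and $Z_s=Z_{s-1}+2\lambda\E X^2$. These identities hold for
every $s$, so the $Z_s$ are nondecreasing. For our choice of $s$ they give
$\E X^2\ge\E|y'|^2/(2\lambda)>0$.

Let $A=\{x:\langle x,u\rangle^2>|x|^2/(4\lambda)\}$. The event $y'\notin A$
contributes at most half of $\E X^2$. Since $X$ is a polynomial of degree at most
$t$ in standard normal variables, hypercontractivity gives
$\E X^4\le9^t(\E X^2)^2$ \cite[Chapter 5]{janson}. By the Cauchy--Schwarz
inequality, $\pr(y'\in A)\ge9^{-t}/4$.

The likelihood ratio of $(h_1,\ldots,h_{s-1})$ with respect to
$(g_1,\ldots,g_{s-1})$ has second moment $e^{2\lambda(s-1)}$. A second use of
Cauchy--Schwarz shows that, given that factor $s$ is chosen,
\[
\pr(y\in A)\ge81^{-t}e^{-2\lambda t}/16 .
\]
That factor is chosen with probability $1/t$, and $y$ has the same law as $-y$.
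The required probability is therefore at least
$81^{-t}e^{-2\lambda t}/(32t)\ge e^{-10\lambda t}$.
\end{proof}

\subsection{Listing Candidate Components}
\begin{lem}\label{lem:list}
From $\poly(m)\Lambda^{O(t)}$ observations one can compute, in time
$\Lambda^{O(t\lambda^2)}$, a list $L\subset\Theta$ such that with probability at
least $0.9$ every heavy component is within $r_*$ of a point of $L$.
\end{lem}
\begin{proof}
Every moment $\sum_iw_i\theta_i^\beta$, where $\beta$ is a multi-index of order at
most $2t$, has an unbiased estimator with second moment $\Lambda^{O(t)}$. For
groups, use the indicator that the first symbols of the group take prescribed
values, which is possible since $2t\le n$. For Gaussians, use the Hermite
polynomial $\E_g(X+\sqrt{-1}\,g)^\beta$, where $g$ is a standard normal vector.
By Jensen's and H\"older's inequalities its second moment is at most
$(R+O(\sqrt t))^{4t}$.

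For $c\in\Theta$ consider the positive semidefinite operator
\[
M(c)=\sum_iw_i(\theta_i-c)^{\otimes t}\big\langle(\theta_i-c)^{\otimes t},
\cdot\big\rangle,
\]
which has rank at most $m$. Each entry is a linear combination of the moments
above, with coefficients whose absolute values sum to at most $(2R)^{2t}$. Let
$\widehat M(c)$ be the symmetric matrix obtained by substituting sample averages.
By Chebyshev's inequality and a union bound over the moments, the stated number of
observations gives, with probability $0.95$,
\[
\sup_{c\in\Theta}\|\widehat M(c)-M(c)\|\le\gamma:=\tfrac14w_*(r_*/2)^{2t}.
\]
Assume this event. Let $\Pi_c$ project onto the top $\min(m,d^t)$ eigenvectors of
$\widehat M(c)$. The remaining eigenvalues are at most $\gamma$, so
$\|(I-\Pi_c)M(c)(I-\Pi_c)\|\le2\gamma$. Suppose $i$ is heavy and
$|\theta_i-c|\ge r_*/2$. Then $u=(\theta_i-c)/|\theta_i-c|$ satisfies
\[
|(I-\Pi_c)u^{\otimes t}|^2\le\frac{2\gamma}{w_*(r_*/2)^{2t}}=\frac12 ,
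\]
so Lemma \ref{lem:contract} applies to $\Pi_c$ and $u$.

Now run the following random walk. Start from any $c\in\Theta$ with $r=2R$. At
each step, with probability $1/2$ leave $c$ unchanged. Otherwise draw $y$ from
$\Pi_c$ as in Lemma \ref{lem:contract}, and replace $c$ by the projection onto
$\Theta$ of
\[
c+\frac r{4\sqrt\lambda}\,\frac y{|y|}.
\]
In either case replace $r^2$ by $(1-1/(16\lambda))r^2$. Stop when $r\le r_*$, which
takes $O(\lambda\log\Lambda)$ steps.

Fix a heavy $i$, and suppose $|\theta_i-c|\le r$ before a step. If
$|\theta_i-c|\le r/2$, staying put preserves this inequality for the new $r$.
Otherwise, on the event in Lemma \ref{lem:contract}, the squared distance after
moving is at most
\[
r^2-2\cdot\frac r2\cdot\frac1{2\sqrt\lambda}\cdot\frac r{4\sqrt\lambda}
+\frac{r^2}{16\lambda}=\Big(1-\frac1{16\lambda}\Big)r^2 .
\]
Each step therefore preserves the inequality with probability at least
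$e^{-10\lambda t}/2$. The walk ends within $r_*$ of $\theta_i$ with probability at
least $\Lambda^{-O(t\lambda^2)}$. Let $L$ consist of the endpoints of
$\Lambda^{O(t\lambda^2)}$ independent walks, and take a union bound over $i$.
Factors of $\poly(m)$ are absorbed because $t\lambda^2\ge\ln m$.
\end{proof}

\subsection{Choosing the Weights}
The list may be far larger than the sample, so we add its members to the fit one
at a time.

\begin{proof}[Proof of Theorem \ref{thm:alg} and the upper bound in Theorem
\ref{thm:gauss}]
Assume the conclusion of Lemma \ref{lem:list}, and write $V=V(\sP)$. Discard the
components that are not heavy, renormalize the weights, and move each remaining
component to the nearest point of $L$. This gives a law
$\widetilde V=\sum_i\tilde w_iP_{\tilde\theta_i}$ with $\tilde w_i\ge w_*$ and
$\TV(V,\widetilde V)\le\varepsilon^2/50$.

The algorithm maintains the law $W$ of a mixture. Initially $W=P_\theta$, where
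$\theta$ is the uniform distribution in the grouped model and $0$ in the Gaussian
model. The Kullback--Leibler divergence $\mathrm{KL}(V\|W)$ is then at most
$D=n\ln d+R^2$. Identify laws with their densities, put $B=2/w_*$, and define
\[
J(\theta)=\E_V\min(P_\theta/W,B)-1 .
\]
We claim that $\TV(V,W)>\varepsilon$ implies $\max_LJ\ge0.9\varepsilon^2$. Let
$f=\widetilde V/W$. Since $\tilde w_iB\ge2$, we have
$\sum_i\tilde w_i\min(P_{\tilde\theta_i}/W,B)\ge\min(f,2)$. Since $\E_Wf=1$,
\[
\E_{\widetilde V}\min(f,2)-1=\E_W\big[f\min(f,2)-2f+1\big]\ge\E_W(1-f)_+^2
\ge\TV(\widetilde V,W)^2 .
\]
Replacing $\E_{\widetilde V}$ by $\E_V$ costs at most $\varepsilon^2/25$. Hence
$\sum_i\tilde w_iJ(\tilde\theta_i)\ge(0.98\varepsilon)^2-\varepsilon^2/25
\ge0.9\varepsilon^2$, as claimed.

In each round, use fresh observations to estimate $J$ on all of $L$ to within
$\varepsilon^2/5$. If every estimate is below $0.7\varepsilon^2$, return the
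current mixture. By the claim it is within $\varepsilon$ of $V$. Otherwise we have
found a $\theta$ with $J(\theta)\ge\varepsilon^2/2$. Replace $W$ by
$(1-\eta)W+\eta P_\theta$, where $\eta=\varepsilon^2/(4B^2)$. Since
$\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the divergence decreases by
\[
\E_V\ln(1-\eta+\eta P_\theta/W)\ge\eta J(\theta)-\eta^2B^2\ge\eta\varepsilon^2/4 .
\]
There are therefore at most $1+4D/(\eta\varepsilon^2)=\poly(m,\Lambda)$ rounds,
and each adds at most one component. By Hoeffding's inequality,
$\poly(m,\Lambda)\log(2|L|)$ observations make all the estimates accurate with
probability $0.9$. Since $\log|L|=O(t\lambda^2\log\Lambda)$ and
$\lambda^2\le4m^{2/t}$, the stated bounds on data and time follow.
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{Methods Covered by the Lower Bounds}
The reduction uses the fitted mixture only to draw one component from it. The
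lower bounds therefore apply to any method that returns an efficiently samplable
mixing measure, whether discrete or continuous. This includes EM and gradient
methods with surplus components, and methods that represent the mixing measure by
a generative network. Unless $\mathrm{NP}=\mathrm{RP}$, none of them has a
polynomial guarantee for all correctly specified mixtures. The bounds do not apply
to density estimates that are not presented as mixtures.

\subsection{Determinedness and Testing}
Vandermeulen and Scott suggest building tests, and estimators of $m$, from
determinedness. Theorem \ref{thm:np} places a limit on this program. Even with
groups of size $2m$, it is intractable to distinguish a mixture of $m$ components
from a law that is far from every mixture. The alternatives in our proof are
exchangeable, but they are not mixtures. The theorem therefore does not address
estimation of $m$ when the data are known to come from some mixture.

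\subsection{Remaining Gaps}
Our bounds do not identify the constant in the exponent of
$\exp(m^{\Theta(1/t)})$. With unlimited data they differ by a factor of order
$\log\log m$ in the exponent. The hard mixtures have components that are close
together, and superpolynomial hardness is proved only for
$\varepsilon=(\log m)^{-\omega(1)}$, so fixed $\varepsilon$ remains open. Finally,
the algorithm returns polynomially many components. Fitting with exactly $m$
components is subject to the same lower bounds and may be harder still.

\begin{thebibliography}{99}\small
\bibitem{aghkt} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor
decompositions for learning latent variable models. \emph{JMLR} 15, 2014.
\bibitem{agm} S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond
SVD. \emph{FOCS}, 2012.
\bibitem{br} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for
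sparse principal component detection. \emph{COLT}, 2013.
\bibitem{bkst} G. Blanc, C. Koch, C. Strassle and L.-Y. Tan.
Computational-statistical tradeoffs from NP-hardness. \emph{FOCS}, 2025.
\bibitem{bg} A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local
density matrices with applications to quantum zero-knowledge. \emph{FOCS}, 2020.
\bibitem{brst} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE.
\emph{STOC}, 2021.
\bibitem{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density
Estimation}. Springer, 2001.
\bibitem{dk20} I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of
polynomials and learning latent variable models. \emph{FOCS}, 2020.
\bibitem{dk24} I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor
estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{dks} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower
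bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
\emph{FOCS}, 2017.
\bibitem{dg} P. Dickinson and L. Gijben. On the computational complexity of
membership problems for the completely positive cone and its dual.
\emph{Comput. Optim. Appl.} 57, 2014.
\bibitem{ddf} A. Duc, S. Dziembowski and S. Faust. Unifying leakage models: from
probing attacks to noisy leakage. \emph{EUROCRYPT}, 2014.
\bibitem{fl} Z. Fan and J. Li. Efficient algorithms for sparse moment problems
without separation. arXiv:2207.13008.
\bibitem{fos} J. Feldman, R. O'Donnell and R. Servedio. PAC learning axis-aligned
mixtures of Gaussians with no separation assumption. \emph{COLT}, 2006.
\bibitem{hc} H. He and G. Cheng. Sharp proper estimation of fixed-component
Gaussian location mixtures in polynomial time. arXiv:2608.12701.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly
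exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{isw} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing
hardware against probing attacks. \emph{CRYPTO}, 2003.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University
Press, 1997.
\bibitem{kilian} J. Kilian. Founding cryptography on oblivious transfer.
\emph{STOC}, 1988.
\bibitem{lrss} J. Li, Y. Rabani, L. J. Schulman and C. Swamy. Learning arbitrary
statistical mixtures of discrete distributions. \emph{STOC}, 2015.
\bibitem{lb} J. Q. Li and A. R. Barron. Mixture density estimation. \emph{NIPS},
1999.
\bibitem{mss} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions
with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{pv} L. Pitt and L. G. Valiant. Computational limitations on learning from
examples. \emph{J. ACM} 35, 1988.
\bibitem{rss} Y. Rabani, L. J. Schulman and C. Swamy. Learning mixtures of
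arbitrary distributions over large discrete domains. \emph{ITCS}, 2014.
\bibitem{soaj} A. T. Suresh, A. Orlitsky, J. Acharya and A. Jafarpour.
Near-optimal-sample estimators for spherical Gaussian mixtures. \emph{NIPS}, 2014.
\bibitem{td} C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures
of spherical Gaussians is NP-hard. \emph{JMLR} 18, 2018.
\bibitem{vsa} R. A. Vandermeulen and R. Saitenmacher. Generalized identifiability
bounds for mixture models with grouped samples. arXiv:2207.11164.
\bibitem{vs} R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to
nonparametric mixture models. \emph{Ann. Statist.} 47, 2019. arXiv:1607.00071.
\end{thebibliography}
\end{document}
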